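# Simultaneous Minimization of Sum and Differential Costs for Jobs of Unequal Sizes with Placement Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider n jobs of arbitrary sizes and m machines. Each job is restricted to a subset of the machines, and each machine has its own non-decreasing convex cost on its load. For equal sizes, minimizing the sum cost is known to minimize the maximum differential cost as well. For unequal sizes the two objectives conflict, and we show that the speed-up needed to reconcile them is exactly 2. Some assignment, run on machines twice as fast, always matches both optima. Under any smaller speed-up, every assignment may miss one of them by an unbounded factor, even on uniform machines. For uniform machines we give a strongly polynomial algorithm that attains the factor 2, simultaneously for the makespan and all speed-weighted $L_r$-norms. For arbitrary non-decreasing convex costs, the same algorithm matches both optima with speed-up $(3+\sqrt5)/2$. For identical machines, we show that the best factor for which an all-norm assignment always exists lies between 3/2 and 9/5.**

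## I. Introduction

We study the assignment of jobs to heterogeneous machines under placement constraints. A job might be a read request, and its eligible machines the servers that hold the requested file. Every job has a size, and the load of a machine is the total size of its jobs. A machine incurs a cost that is convex in its load. The slope of that cost is the machine's *differential cost*. An operator may want a small sum of costs, which measures efficiency, and a small maximum differential cost, which measures the worst bottleneck.

When all jobs have the same size, these goals agree. This was shown for identical machines in [2], [3]. Champati and Liang [1] proved it for arbitrary machine-specific convex costs: an assignment of minimum sum cost also has minimum maximum differential cost. Their algorithm $\mathrm{MEC}^3$ finds such an assignment.

Less is known for unequal sizes. On identical machines, one assignment approximates all $L_r$-norms of the loads within a factor of 2 [4], and indeed all monotone symmetric norms [5]. On machines of different speeds, no constant factor is possible for the ordinary $L_1$- and $L_\infty$-norms together [4]. Thus the known positive results allow heterogeneous machines or unequal jobs, but not both.

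We ask how much of the principle in [1] survives when both are present. We measure the loss by a *speed-up* $\rho$, meaning that our loads are divided by $\rho$ before their costs are compared with the optimum. For a norm objective, this is the usual approximation ratio. The implication in [1] fails under every speed-up, but a converse holds: minimizing the differential costs *lexicographically* controls the sum cost.

Our contributions are as follows. Costs are non-decreasing and convex throughout.

- For arbitrary sizes and machine-specific costs, a lexicographically optimal assignment matches both optima under speed-up 2. It does so for every reweighting of the differential costs at once (Theorem 1).
- The factor 2 is optimal, regardless of computation time. Below it, no finite approximation of both objectives is guaranteed, even on uniform machines whose placement graph is a path (Theorem 6).
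- We give an algorithm, Maximum Differential-Cost Path Shifting (MDPS), that attains the optimal factor 2 on uniform machines in strongly polynomial time. For general costs it matches both optima under speed-up $(3+\sqrt5)/2<2.62$. Under speed-up $2+\varepsilon$, it matches the optimal maximum differential cost and is within $O(1/\varepsilon)$ of the optimal sum cost (Theorems 3–5).
- On identical machines, the lexicographically optimal assignment is a $9/5$-approximation for every monotone symmetric norm, and no factor below $3/2$ can be guaranteed (Theorems 2 and 7). The bound $9/5$ is an existence result, since that assignment is NP-hard to compute.

Section II formulates the problems. Section III proves the existence results, and Section IV presents MDPS. Section V gives the lower bounds. Section VI discusses earlier work, and Section VII concludes.

## II. Problem Formulation and Applications

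### A. Sum Cost and Differential Cost Problems

Let $G=(U\cup V,E)$ be a bipartite graph without isolated vertices, with $n$ jobs $u_j\in U$ and $m$ machines $v_i\in V$. Job $u_j$ has size $p_j>0$ and is *eligible* on $v_i$ if $(u_j,v_i)\in E$. A *semi-matching* $M$ assigns each job $u_j$ to one eligible machine, whose index we denote by $M(j)$. The *load* $L_i(M)$ is the total size assigned to $v_i$.

Machine $v_i$ has a non-decreasing convex cost $g_i:[0,\infty)\to\mathbb R$ with $g_i(0)=0$. Its *differential cost* $\beta_i(x)$ is the left derivative of $g_i$ at $x>0$, and $\beta_i(0)=0$. If $g_i$ is linear between consecutive integers, then $\beta_i(k)=g_i(k)-g_i(k-1)$, as in [1].

For a speed-up $\rho\ge1$, define

$$\mathrm{cost}(M;\rho)=\sum_i g_i\big(L_i(M)/\rho\big),\qquad \Gamma(M;\rho)=\max_i\beta_i\big(L_i(M)/\rho\big).$$

The two benchmarks are taken without speed-up:

$$\mathrm{cost}^*=\min_M\mathrm{cost}(M;1),\qquad \Gamma^*=\min_M\Gamma(M;1).$$

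We seek one $M$ with $\mathrm{cost}(M;\rho)\le\mathrm{cost}^*$ and $\Gamma(M;\rho)\le\Gamma^*$.

*Remark 1:* A minimizer of the sum cost may fail for every $\rho$. Take $g_1(x)=2x$, $g_2(x)=3(x-1)^+$ and $g_3(x)=x$, where $z^+=\max\{z,0\}$. One job has size $1/4$ and is eligible on $v_1,v_2$. Another has size 1 and is eligible on $v_2,v_3$. The unique sum-cost optimum puts them on $v_1$ and $v_2$, so its maximum differential cost is 2 under every speed-up. Putting them on $v_2$ and $v_3$ shows that $\Gamma^*\le1$.

### B. Example Cost Functions

*Uniform machines:* Machine $v_i$ has speed $s_i>0$ and finishes at time $T_i=L_i/s_i$. Unless stated otherwise, we represent this model by $g_i(x)=x^2/(2s_i)$. The sum cost is then the completion time integrated over all units of work. Since $\beta_i(x)=x/s_i$, the maximum differential cost is the makespan.

*Speed-weighted $L_r$-norms:* For uniform machines and $r\ge1$, let

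$$\|M\|_r=\Big(\sum_i s_iT_i(M)^r\Big)^{1/r},\qquad \|M\|_\infty=\max_iT_i(M).$$

For finite $r$, this corresponds to $g_i(x)=s_i(x/s_i)^r$. When $r>1$, the weights $s_i$ are the ones for which differential costs rank the machines by finishing time.

*Identical machines:* Here all $s_i=1$, and $\|M\|_r$ is the ordinary $L_r$-norm of the loads.

## III. Excess Loads and Optimality Conditions

We first express all the objectives through one family of functions. We then describe a way to merge two semi-matchings and use it to prove both existence results.

### A. Transformation to Excess Loads

For $\lambda\ge0$, let $t_i(\lambda)=\sup\{x\ge0:\beta_i(x)\le\lambda\}\in[0,\infty]$. The function $\beta_i$ is non-decreasing and left-continuous, so

$$\beta_i(x)\le\lambda\iff x\le t_i(\lambda).\tag{1}$$

Writing $g_i(x)=\int_0^x\beta_i(z)\,dz$ and exchanging the order of integration gives

$$g_i(x)=\int_0^\infty\big(x-t_i(\lambda)\big)^+d\lambda.\tag{2}$$

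Define the *excess load* at level $\lambda$ by

$$X_\lambda(M;\rho)=\sum_i\big(L_i(M)/\rho-t_i(\lambda)\big)^+.$$

It is the amount of work processed at a differential cost above $\lambda$. We abbreviate $X_\lambda(M;1)$ to $X_\lambda(M)$.

**Definition 1.** *A semi-matching $M$ is $\rho$-universal if $X_\lambda(M;\rho)\le X_\lambda(M')$ for every $\lambda\ge0$ and every semi-matching $M'$.*

Such a semi-matching matches the optimum of every non-negative mixture of the $X_\lambda$. These mixtures are what we mean by reweightings of the differential costs.

**Lemma 1.** *Let $c>0$, and suppose that $X_\lambda(M;\rho)\le cX_\lambda(M')$ for all $\lambda$ and $M'$.*

*(a) We have $\mathrm{cost}(M;\rho)\le c\cdot\mathrm{cost}^*$ and $\Gamma(M;\rho)\le\Gamma^*$.*

*(b) If $c=1$ and the machines are uniform, then*
$$\sum_is_if\big(T_i(M)/\rho\big)\le\sum_is_if\big(T_i(M')\big)$$
*for every $M'$ and every non-decreasing convex $f$. In particular, $M$ is a $\rho$-approximation for $\|\cdot\|_r$, for all $1\le r\le\infty$.*

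*(c) If $c=1$ and the machines are identical, then $M$ is a $\rho$-approximation for every monotone symmetric norm of the loads.*

*Proof.* For (a), integrate over $\lambda$ and use (2). At $\lambda=\Gamma^*$, some $M'$ has zero excess. Hence $X_{\Gamma^*}(M;\rho)=0$, and (1) gives the second claim.

For (b), note that $t_i(\lambda)=\lambda s_i$. The hypothesis is therefore the stated inequality for $f(T)=(T-\lambda)^+$. By (2), every non-decreasing convex $f$ is a constant plus a mixture of such functions. The case $r=\infty$ follows from (a).

For (c), the sum of the $k$ largest entries of a non-negative vector $x$ equals $\min_{\lambda\ge0}\{k\lambda+\sum_i(x_i-\lambda)^+\}$. For every $k$, this sum is thus no larger for $L(M)/\rho$ than for $L(M')$. By Ky Fan's dominance theorem [6], these $m$ inequalities imply the same inequality for every monotone symmetric norm. □

### B. Merging Two Semi-Matchings

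Give machine $v_i$ the *key* $(\beta_i(L_i/2),L_i)$. Keys are compared by their first entries, with ties broken by the second.

**Definition 2.** *A semi-matching is lexicographically optimal if its list of keys, sorted in non-increasing order, is lexicographically smallest.*

On identical machines, this means minimizing the largest load, then the second largest, and so on.

In the rest of this section, $A_i$, $B_i$ and $C_i$ denote the loads of $v_i$ under semi-matchings $A$, $B$ and $C$.

Given $A$, $B$ and caps $c_i\in[0,\infty]$, we *merge* them as follows. Start from $B$. While some machine $v_i$ has load above $\max\{A_i,c_i\}$, take the largest job $u_j$ on it with $A(j)\ne i$, and move that job to machine $A(j)$. Such a job exists because the load exceeds $A_i$. No job moves twice, so the process ends in a semi-matching $C$.

Let $x_i$ and $y_i$ be the total sizes that enter and leave $v_i$. Then $C_i=B_i+x_i-y_i$ and $y_i\le B_i$.

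**Lemma 2.** *Let $A$ be lexicographically optimal, let $B$ be arbitrary, and merge them with caps $c_i=2t_i(\lambda)$.*

*(a) If $y_i>0$ and the smallest job leaving $v_i$ has size $q_i$, then $C_i>c_i-q_i$.*

*(b) If $A_i>c_i$, then $C_i=A_i$. Otherwise, $C_i\le c_i$.*

*Proof.* Jobs leave $v_i$ in non-increasing order of size. Just before the last one leaves, the load exceeds $c_i$. After that the load can only grow. This proves (a).

At termination, $C_i\le\max\{A_i,c_i\}$ for all $i$. Call a key *high* if its first entry exceeds $\lambda$. By (1), this means that the load exceeds $c_i$. A machine with a high key under $C$ therefore has a key at least as large under $A$.

Suppose some machine has $A_i>c_i$ and $C_i<A_i$. Replace every key that is not high by a common smallest symbol. The keys of $C$ are then at most those of $A$ on every machine, and strictly smaller on one. Hence the sorted list of $C$ first differs from that of $A$ at a high key of $A$, and is smaller there. This contradicts the choice of $A$ and proves (b). □

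### C. Optimality for General Convex Costs

**Theorem 1.** *For arbitrary job sizes and non-decreasing convex costs, every lexicographically optimal semi-matching $A$ is 2-universal. In particular, $\mathrm{cost}(A;2)\le\mathrm{cost}^*$ and $\Gamma(A;2)\le\Gamma^*$.*

*Proof.* Fix $\lambda$ and $B$, write $t_i=t_i(\lambda)$, and merge as in Lemma 2. We claim that every machine satisfies

$$(B_i-C_i)+(C_i-2t_i)^+\le2(B_i-t_i)^+.\tag{3}$$

There are three cases.

- If $C_i\ge2t_i$, the left side equals $B_i-2t_i\le 2(B_i-t_i)$.
- If $C_i<2t_i$ and $y_i=0$, the left side equals $-x_i\le0$.
- If $C_i<2t_i$ and $y_i>0$, Lemma 2(a) gives $C_i>2t_i-B_i$. The left side is then less than $2(B_i-t_i)$.

Now sum (3) over the machines. The terms $B_i-C_i$ cancel, because $B$ and $C$ assign the same jobs. By Lemma 2(b), $(C_i-2t_i)^+=(A_i-2t_i)^+$. Dividing by 2 gives $X_\lambda(A;2)\le X_\lambda(B)$. □

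### D. Optimality for Identical Machines

The proof above conserves the total size of the moved jobs. On identical machines, a job that is large for one machine is large for all of them. We can then conserve a truncated size and obtain a smaller factor.

**Theorem 2.** *On identical machines, every lexicographically optimal semi-matching $A$ is $9/5$-universal.*

*Proof.* Let $\rho=1.8$. Fix $B$, and define

$$D(t)=\sum_i(A_i-\rho t)^+-\rho\sum_i(B_i-t)^+.$$

We must show that $D\le0$. The function $D$ is continuous and piecewise linear. It is negative at 0 and vanishes for large $t$.

Suppose that it has a positive maximum. By scaling the sizes, we may assume that the maximum is at $t=1$. Let

$$I=\{i:A_i>\rho\},\qquad J=\{i:B_i>1\}.$$

The right derivative of $D$ at 1 is $\rho(|J|-|I|)$, so $|I|\ge|J|$.

Merge $A$ and $B$ with all caps equal to $\rho$. Lemma 2 applies with $\lambda=\rho/2$. Give a job of size $p$ the value

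$$w(p)=\min\big\{p,\ 0.8\max\{1,p\}\big\},$$

so that $0.8p\le w(p)\le p$. Let $\Delta_i$ be the total value entering $v_i$ minus the total value leaving it. Then $\sum_i\Delta_i=0$. We claim that

$$\Delta_i\ge(0.8A_i-1)\mathbf 1_{i\in I}-(1.44B_i-1)\mathbf 1_{i\in J}.\tag{4}$$

*Case 1: $i\in I$.* Lemma 2(b) gives $x_i-y_i=A_i-B_i$. Therefore

$$\Delta_i\ge0.8x_i-y_i=0.8(A_i-B_i)-0.2y_i\ge0.8A_i-B_i.$$

This implies (4), both when $B_i\le1$ and when $B_i>1$.

*Case 2: $i\notin I$ and no job leaves $v_i$.* Then $\Delta_i\ge0$, while the right side of (4) is at most 0.

In the remaining cases, Lemma 2(a) gives

$$x_i>\rho-B_i+y_i-q_i.\tag{5}$$

*Case 3: $i\notin I$ and at least two jobs leave.* Here $q_i\le y_i/2$. By (5),

$$-\Delta_i\le y_i-0.8(\rho-B_i+y_i/2)\le1.4B_i-1.44.$$

This is negative if $B_i\le1$, and it is always at most $1.44B_i-1$.

*Case 4: $i\notin I$ and exactly one job leaves.* By (5), $x_i>\rho-B_i$.

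Suppose first that $B_i\le1$. The departing job has value at most $0.8$, and $x_i>0.8$. If some arriving job has size at least $0.8$, its value is at least $0.8$. Otherwise, the arriving value equals $x_i$. Either way, $\Delta_i\ge0$.

Suppose next that $B_i>1$. Then $-\Delta_i\le0.8B_i-0.8(\rho-B_i)^+$. This bound equals $1.6B_i-1.44$ for $B_i\le1.8$, and $0.8B_i$ for $B_i\ge1.8$. In both ranges it is at most $1.44B_i-1$.

This proves (4). Summing it over the machines gives

$$0\ge0.8\,D(1)+0.44\,(|I|-|J|)>0,$$

a contradiction. □

## IV. Maximum Differential-Cost Path Shifting (MDPS)

A lexicographically optimal semi-matching is NP-hard to find, since on uniform machines it minimizes the makespan. We now give a polynomial-time algorithm and analyze it.

### A. Algorithm Description

MDPS has a parameter $\rho\ge2$. Its outer loop follows $\mathrm{MEC}^3$ [1]. It searches from a machine of largest differential cost, and when the search fails it removes all the machines reached. The paths and the way jobs move along them are different.

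The algorithm keeps a set $S$ of active machines. At the start of each iteration it sets $\mu=\max_{v_i\in S}\beta_i(L_i/\rho)$. For an active machine $v_i$ and a job $u_j$ eligible on it, we say that:

- $v_i$ is *light* if $\beta_i(L_i)<\mu$;
- $u_j$ is *admissible* on $v_i$ if $\beta_i\big(p_j/(\rho-1)\big)<\mu$;
- $u_j$, currently on another machine, *fits* on $v_i$ if $\beta_i\big((L_i+p_j)/\rho\big)<\mu$.

The *exchange graph* has vertex set $S$. It has an arc from $v_i$ to $v_k\ne v_i$, labelled $u_j$, whenever $u_j$ is on $v_i$ and is admissible on $v_k$.

**Algorithm 1: MDPS($\rho$)**

1. Take any semi-matching $M$, and set $S=V$.
2. Compute $\mu$ and an active machine $v_{i_0}$ attaining it.
3. If a light machine is reachable from $v_{i_0}$:
   - Take a shortest path $v_{i_0},\dots,v_{i_k}$ to the set of light machines, with labels $u_{j_1},\dots,u_{j_k}$.
   - Let $l$ be the smallest index such that $u_{j_l}$ fits on $v_{i_l}$.
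   - For $h=l,l-1,\dots,1$, move $u_{j_h}$ to $v_{i_h}$ if it now fits. Stop at the first job that does not.
4. Otherwise, give each machine $v_i$ reachable from $v_{i_0}$, including $v_{i_0}$ itself, the *level* $\mu_i=\mu$. Remove these machines from $S$.
5. If $S\neq\emptyset$, go to step 2. Otherwise, output $M$.

For $x,p\ge0$, the number $(x+p)/\rho$ is a convex combination of $x$ and $p/(\rho-1)$. Hence

$$\beta_i\Big(\frac{x+p}{\rho}\Big)\le\max\Big\{\beta_i(x),\ \beta_i\Big(\frac p{\rho-1}\Big)\Big\}.\tag{6}$$

In particular, an admissible job fits on a light machine. The machine $v_{i_0}$ is not light, so $k\ge1$ and the index $l$ exists. A machine receives a job only when the job fits, so $\mu$ never increases. Termination is proved in Section IV-C.

### B. MDPS Optimality

The analysis uses only two properties of the output.

**Lemma 3.** *The output $M$, with loads $L_i$, satisfies the following.*

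*(a) For every machine, $\beta_i(L_i/\rho)\le\mu_i\le\beta_i(L_i)$.*

*(b) If $u_j$ is eligible on $v_k$ and $\mu_k<\mu_{M(j)}$, then $\beta_k\big(p_j/(\rho-1)\big)\ge\mu_{M(j)}$.*

*Proof.* A machine's jobs do not change after its removal. At removal it is active and not light, which gives (a).

For (b), levels are assigned in non-increasing order. When machine $M(j)$ was removed, $v_k$ was therefore active and was not reached. So $u_j$ was not admissible on $v_k$. □

**Theorem 3.** *On uniform machines, the output of MDPS(2) is 2-universal. In particular, it is a 2-approximation for the makespan and for every speed-weighted $L_r$-norm.*

*Proof.* Here $\beta_i(x)=x/s_i$, so Lemma 3(a) reads $T_i/2\le\mu_i\le T_i$. The case $\lambda=0$ is immediate. Fix $\lambda>0$ and a semi-matching $B$ with loads $B_i$. Set $\theta_i=1-\lambda/\mu_i$ if $\mu_i>\lambda$, and $\theta_i=0$ otherwise.

We claim that each machine $v_k$ satisfies

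$$\sum_{j:B(j)=k}\theta_{M(j)}p_j-\theta_k\lambda s_k\le(B_k-\lambda s_k)^+.\tag{7}$$

If $\theta_{M(j)}\le\theta_k$ for every job in the sum, the left side is at most $\theta_k(B_k-\lambda s_k)$, and (7) holds.

Otherwise, choose a job $u_j$ in the sum with the largest $\theta_{M(j)}$. Then $\mu_{M(j)}>\max\{\mu_k,\lambda\}$. Lemma 3(b) gives $B_k\ge p_j\ge\mu_{M(j)}s_k$. The left side of (7) is therefore at most

$$\big(1-\lambda/\mu_{M(j)}\big)B_k\le B_k-\lambda s_k.$$

Summing (7) over $k$ yields

$$X_\lambda(B)\ge\sum_i\theta_is_i(T_i-\lambda).$$

Every term is non-negative, because $\theta_i>0$ implies $T_i\ge\mu_i>\lambda$. If $T_i>2\lambda$, then $\theta_i\ge1-2\lambda/T_i$ and $T_i-\lambda\ge T_i/2$. The $i$th term is then at least $s_i(T_i/2-\lambda)$. Hence $X_\lambda(B)\ge X_\lambda(M;2)$, and Lemma 1 gives the remaining claims. □

**Theorem 4.** *For arbitrary non-decreasing convex costs and $\rho>2$, the output $M$ of MDPS($\rho$) satisfies*

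$$X_\lambda(M;\rho)\le\frac{\rho-1}{\rho(\rho-2)}X_\lambda(B)\quad\text{for all }\lambda\text{ and }B.$$

*Consequently, $\Gamma(M;\rho)\le\Gamma^*$ and $\mathrm{cost}(M;\rho)\le\frac{\rho-1}{\rho(\rho-2)}\,\mathrm{cost}^*$. For $\rho\ge(3+\sqrt5)/2$, the output is $\rho$-universal.*

*Proof.* Write $t_i=t_i(\lambda)$ and $R=\{i:\mu_i>\lambda\}$. By Lemma 3(a) and (1), we have $L_i>t_i$ on $R$ and $L_i\le\rho t_i$ outside $R$. Thus

$$\rho X_\lambda(M;\rho)\le Z,\qquad\text{where } Z=\sum_{i\in R}(L_i-t_i).$$

Call a job *escaping* if $M$ assigns it inside $R$ and $B$ assigns it outside. Let $Y$ be the total size of these jobs. The machines in $R$ contribute at least $(Z-Y)^+$ to $X_\lambda(B)$.

Put $\theta=(\rho-2)/(\rho-1)\in(0,1)$. Suppose that $v_k$ receives escaping jobs of total size $y>0$ under $B$. Lemma 3(b) and (1) give $y>(\rho-1)t_k$. So $v_k$ contributes at least $y-t_k\ge\theta y$. Therefore

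$$X_\lambda(B)\ge(Z-Y)^++\theta Y\ge\theta Z\ge\theta\rho X_\lambda(M;\rho).$$

Finally, $\theta\rho\ge1$ exactly when $\rho^2-3\rho+1\ge0$. Lemma 1 completes the proof. □

### C. MDPS Time Complexity

**Theorem 5.** *MDPS ends after $O(m|E|^2)$ iterations. It uses $O(m|E|^3)$ arithmetic operations, comparisons and evaluations of the functions $\beta_i$.*

*Proof.* Call a move *irreversible* if the job is not admissible on the machine that it leaves. Since $\mu$ never increases, that job can never return to that machine. There are thus at most $|E|$ irreversible moves. The iterations that contain none form at most $|E|+1$ runs of consecutive iterations. Fix one run.

*No machine becomes light during the run.* Lowering $\mu$ or adding load cannot make a machine light. It suffices to consider a machine that loses a job, of size $q$, which is admissible on it. Let $L'$ be its load at the end of the iteration.

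- If the machine is $v_{i_0}$, then $\beta_{i_0}((L'+q)/\rho)=\mu$. By (6), $\beta_{i_0}(L')\ge\mu$.
- If it is $v_{i_h}$ with $1\le h<l$ and it receives $u_{j_h}$, then $u_{j_h}$ did not fit at the start of the iteration. That says $\beta_{i_h}((L'+q)/\rho)\ge\mu$. Again (6) gives $\beta_{i_h}(L')\ge\mu$.
- If it is $v_{i_h}$ with $1\le h<l$ and it does not receive $u_{j_h}$, then an admissible job fails to fit on it. So it is not light.

*Distances do not decrease during the run.* Let $d(i)$ be the distance from $v_i$ to the light machines at the start of an iteration. Suppose that $u_{j_h}$ moves from $v_{i_{h-1}}$ to $v_{i_h}$. The path is shortest, so $d(i_{h-1})=d(i_h)+1$. Before the move, $v_{i_{h-1}}$ had an arc to every other active machine on which this job is admissible. Hence

$$d(a)\ge d(i_h)\quad\text{for every active }v_a\text{ on which }u_{j_h}\text{ is admissible}.\tag{8}$$

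Every new arc is labelled by a moved job, because lowering $\mu$ and removing machines only delete arcs. By (8), the old distance drops by at most one along every arc of the next exchange graph. Every light machine in that graph had old distance zero. The new distances are therefore at least the old ones.

*Counting moves.* Suppose that $u_j$ arrives at $v_i$ when $d(i)=z$. If it leaves later in the run, it goes to a machine whose distance is at least $z$, by (8) and monotonicity. At that time $d(i)\ge z+1$. Finite distances lie in $\{0,\dots,m-1\}$, so $u_j$ arrives at $v_i$ at most $m$ times in the run. A run thus has at most $m|E|$ moves.

Every iteration moves a job or removes a machine. This gives $O(m|E|^2)$ iterations, and each takes $O(|E|)$ operations by breadth-first search. □

On uniform machines, all tests compare sums of job sizes divided by speeds. MDPS(2) is therefore strongly polynomial.

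## V. Lower Bounds

Both constructions below use only two objectives, and each job is eligible on at most two machines. The bounds apply to all semi-matchings, however they are computed. They also survive small perturbations, so the data may be taken rational.

### A. Uniform Machines

**Theorem 6.** *For every $1\le\rho<2$ and $K\ge1$, there is an instance in which $G$ is a path, $g_i(x)=s_i(x/s_i)^r$ for a common integer $r\geq 2$, and every semi-matching $M$ satisfies*

$$\mathrm{cost}(M;\rho)>K\,\mathrm{cost}^*\qquad\text{or}\qquad\Gamma(M;\rho)>K\,\Gamma^*.$$

*In particular, on these uniform machines no semi-matching is a $\rho$-approximation for both $\|\cdot\|_r$ and the makespan.*

*Proof.* Choose $\gamma>1$ such that $\alpha=1+1/\gamma>\rho$. For an integer $r\ge2$, let $N=\lceil2r/\log_2\gamma\rceil$, so that $\gamma^{N/2}\ge2^r$. Put $b_i=1$ for $i\le0$ and $b_i=\gamma^{-i/r}$ for $i>0$.

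For $-N\le i\le N$, job $u_i$ has size $\gamma^ib_i$ and is eligible on $v_i$ and $v_{i+1}$. The speeds are

$$s_{-N}=\gamma^{-N}/2,\qquad s_i=\gamma^i\ \ (-N<i\le N),\qquad s_{N+1}=\gamma^Nb_N.$$

Assigning every $u_i$ to $v_{i+1}$ gives makespan 1. The differential cost of $v_i$ is $rT_i^{r-1}$, so $\Gamma^*\le r$.

Assigning every $u_i$ to $v_i$ gives

$$\mathrm{cost}^*\le\gamma^{-N}2^{r-1}+\sum_{i\le0}\gamma^i+N\le Q,\qquad\text{where } Q=1+\frac{\gamma}{\gamma-1}+N.$$

For fixed $\gamma$, we have $Q=O(r)$.

Now take any $M$. At least one of the following holds.

- Job $u_{-N}$ is on $v_{-N}$. Then the makespan is at least 2.
- Job $u_N$ is on $v_{N+1}$. Then $\mathrm{cost}(M;1)\ge\gamma^{N(1-1/r)}\ge2^r$.
- Some $v_i$ with $-N<i\le N$ holds both $u_{i-1}$ and $u_i$. Then $T_i=b_{i-1}/\gamma+b_i\ge\alpha b_i$. If $i\le0$, the makespan is at least $\alpha$. If $i>0$, then $s_iT_i^r\ge\alpha^r$.

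Since $\alpha<2$, in all cases

$$\Gamma(M;\rho)\ge(\alpha/\rho)^{r-1}\Gamma^*\qquad\text{or}\qquad\mathrm{cost}(M;\rho)\ge\frac{(\alpha/\rho)^r}{Q}\,\mathrm{cost}^*.$$

Both factors exceed $K$ when $r$ is large. □

The factor 2 in Theorems 1 and 3 is therefore optimal.

### B. Identical Machines

**Theorem 7.** *For every $1\le\rho<3/2$, there are an instance on identical machines and an integer $r$ such that no semi-matching is a $\rho$-approximation for both the $L_r$-norm and the makespan.*

*Proof.* Take a complete binary tree of depth $2r$. Put $b_l=1$ for $l\le r$, and $b_l=2^{1-l/r}$ for $r\le l\le2r$. Each node has an *upper* machine, and each non-leaf node also has a *lower* machine. A node at depth $l$ has two jobs:

- Its *whole job* has size $b_l$ and is eligible on the node's own machines.
- Its *half job* has size $b_{l-1}/2$ and is eligible on the node's upper machine and its parent's lower machine. At the root, this job has size $1/2$ and is eligible only on the upper machine.

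Put every job on its eligible machine farthest from the root. Each load is then at most 1, since $b_{2r}=1/2$. So the optimal makespan is at most 1.

Put every job instead on its eligible machine nearest the root. Each machine at depth $l$ then has load $b_l$, except the root's upper machine, which has load $3/2$. Hence

$$\min_M\|M\|_r^r\le(3/2)^r+2\sum_{l=0}^{2r}2^lb_l^r\le(2r+5)2^r.$$

Now take any $M$. Call a node at depth $l$ *heavy* if one of its machines has load at least $3b_l/2$. The nodes of a root-to-leaf path have one more job than they have machines, and these jobs are eligible only on these machines. So one machine receives two of them, and its node is heavy.

Thus every root-to-leaf path contains a heavy node. A uniformly random such path contains a given node at depth $l$ with probability $2^{-l}$. It follows that

$$\sum_{z\text{ heavy}}2^{-\mathrm{depth}(z)}\ge1.$$

If some heavy node has depth at most $r$, the makespan is at least $3/2$. Otherwise, $b_l^r=2^{r-l}$ at every heavy node, and so $\|M\|_r^r\ge(3/2)^r2^r$. The approximation ratio for the $L_r$-norm is then at least $\frac32(2r+5)^{-1/r}$, which exceeds $\rho$ for large $r$. □

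## VI. Related Work

We group the closest results by machine model, and note where our methods draw on them.

### A. Heterogeneous Machine Models

Champati and Liang [1] established the relation between sum cost and differential cost for equal jobs. Their formulation suggested the family of objectives used here, and MDPS takes its selection and removal rules from $\mathrm{MEC}^3$.

For divisible jobs, simultaneous optimality on uniform machines follows from Fujishige's theory of lexicographically optimal bases [7]. A fractional assignment can be rounded while adding at most one job per machine [8], [9]. On heterogeneous machines, this alone gives no bounded speed-up, since a large job may be rounded onto a very slow machine.

Convex programming gives a 2-approximation for a single $L_r$-norm on unrelated machines [10]. Kumar et al. [11] approximate several objectives when their target values are jointly feasible. Chakrabarty and Swamy [12] come within $4+\varepsilon$ of the best simultaneous factor of a given instance. Our results bound that best factor itself, for the objectives generated by the differential costs.

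Stein and Wein [13] proved bicriteria existence theorems by combining two optimal schedules. They cut and concatenate schedules in time, while our merge moves jobs in response to overload. Pushing indivisible jobs along shortest paths, with room for one extra job, was used for the makespan by Gairing et al. [14], [15]. The counting in Theorem 5 adapts the usual distance-label argument for flows [16].

### B. Identical Machine Model

Alon et al. [2] and Harvey et al. [3] obtained simultaneous optimality for equal jobs. For unequal jobs, Azar et al. [4] gave the polynomial-time factor 2 for all $L_r$-norms. Goel and Meyerson [5] extended it through approximate majorization, and Definition 1 is a machine-specific form of that notion.

Theorem 3 carries the factor 2 to uniform machines, where Theorem 6 shows it to be optimal. Theorem 2 shows that it is not optimal on identical machines, although it gives no efficient algorithm.

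Truncated job values appear in the configuration-LP analyses of the makespan by Svensson [17] and by Jansen and Rohwedder [18]. We borrow that device in Theorem 2. Jobs of sizes 1 and $1/2$, which we use in Theorem 7, also underlie the $3/2$-hardness of graph balancing [19]. That result concerns computing one optimum, whereas Theorem 7 rules out existence for two objectives.

## VII. Conclusion

We have determined the speed-up needed to minimize sum cost and maximum differential cost together when jobs have unequal sizes and placement constraints. For non-decreasing convex machine costs, it is exactly 2, and lexicographic minimization of the differential costs attains it. On uniform machines, MDPS attains the same optimal factor in strongly polynomial time.

Two gaps remain. For general convex costs, our polynomial-time algorithm needs speed-up $(3+\sqrt5)/2$ to match both optima, and we do not know whether 2 can be reached efficiently. For identical machines, we have only placed the best simultaneous factor in the interval $[3/2,9/5]$.

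## References

[1] J. P. Champati and B. Liang, "Efficient minimization of sum and differential costs on machines with job placement constraints," in *Proc. IEEE INFOCOM*, 2017.

[2] N. Alon, Y. Azar, G. J. Woeginger, and T. Yadid, "Approximation schemes for scheduling," in *Proc. SODA*, 1997.

[3] N. J. A. Harvey, R. E. Ladner, L. Lovász, and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," *J. Algorithms*, vol. 59, 2006.

[4] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, "All-norm approximation algorithms," *J. Algorithms*, vol. 52, 2004.

[5] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, 2006.

[6] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[7] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

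[8] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[9] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[10] Y. Azar and A. Epstein, "Convex programming for scheduling unrelated parallel machines," in *Proc. STOC*, 2005.

[11] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan, "A unified approach to scheduling on unrelated parallel machines," *J. ACM*, vol. 56, 2009.

[12] D. Chakrabarty and C. Swamy, "Simpler and better algorithms for minimum-norm load balancing," arXiv:1905.00044, 2019.

[13] C. Stein and J. Wein, "On the existence of schedules that are near-optimal for both makespan and total weighted completion time," *Oper. Res. Lett.*, vol. 21, 1997.

[14] M. Gairing, T. Lücking, M. Mavronicolas, and B. Monien, "Computing Nash equilibria for scheduling on restricted parallel links," in *Proc. STOC*, 2004.

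[15] M. Gairing, B. Monien, and A. Woclaw, "A faster combinatorial approximation algorithm for scheduling unrelated parallel machines," *Theoret. Comput. Sci.*, vol. 380, 2007.

[16] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *J. ACM*, vol. 35, 1988.

[17] O. Svensson, "Santa Claus schedules jobs on unrelated machines," *SIAM J. Comput.*, vol. 41, 2012.

[18] K. Jansen and L. Rohwedder, "On the configuration-LP of the restricted assignment problem," in *Proc. SODA*, 2017.

[19] T. Ebenlendr, M. Krčál, and J. Sgall, "Graph balancing: A special case of scheduling unrelated parallel machines," *Algorithmica*, vol. 68, 2014.
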